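# Worst-Case Limits of Adaptive Weighting for Distance Weighted Discrimination

Claude

*Autonomous unpublished manuscript*

Weighted Distance Weighted Discrimination (wDWD) has one weighting parameter, the ratio of the two class weights. This article determines how well that ratio can be chosen in high dimensions when no population model is assumed. Fix the penalty and any interval of ratios, and let both training classes exceed a constant size. First, for suitable Gaussian classes with a small contamination and large enough dimension, with probability at least 0.9, both within-class errors swing between nearly 0 and nearly 1 exponentially many times in the training size $n$. Second, if the smaller tuning class has $m$ points and the dimension exceeds a constant multiple of $n+m$, the minimax regret of choosing the ratio has order $\min\{1,\sqrt{n/m}\}$. This is the rate for fitting $n$ parameters. Third, on some data sets, schemes that see only the tuning errors need exponentially many refits within the interval, and minimizing the tuning error is NP-hard. The examples are worst cases and use points on widely separated scales.

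KEY WORDS: Class weights; High dimensional, low sample-size data; Minimax regret; NP-hardness; Solution path; Unbalanced data.

## 1. INTRODUCTION

Distance Weighted Discrimination (DWD; Marron, Todd, and Ahn 2007) is a linear classifier designed for high-dimensional, low sample-size (HDLSS) data. Qiao et al. (2010) introduced its weighted version, wDWD, and derived optimal class weights from Bayes rules. Following Qiao and Liu (2009), they also proposed adaptive wDWD (awDWD), which refits once after raising the weight of the class with the larger error. They stopped at two steps to save computation. How much could more steps, or a better use of the tuning data, achieve?

Existing theory suggests that the problem is easy. Under the geometric representation of Hall, Marron, and Neeman (2005), the weights only translate the limiting wDWD hyperplane (Qiao et al. 2010, sec. 4.1.3). For such a family the two errors are monotone, and $m$ tuning points per class locate the best member up to an excess error of order $m^{-1/2}$. Egashira, Yata, and Aoshima (2021) and Wang et al. (2022) found good weights explicitly under distributional assumptions. For the square loss, Stromberg, Thrampoulidis, and Sankar (2025) derived weights that minimize the worse class error, assuming monotone errors.

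This article shows that these conclusions have no distribution-free counterpart. The main tool is a training set on which wDWD carries out a prescribed computation, with the weight ratio as input. The construction tolerates random sampling, so it gives statistical as well as computational lower bounds.

The closest earlier results concern other tuning parameters. Gärtner, Jaggi, and Maria (2012) and Mairal and Yu (2012) constructed regularization paths with exponentially many pieces, for the Support Vector Machine (SVM) and the lasso. Balcan, Nguyen, and Sharma (2023) proved a pseudo-dimension lower bound for tuning the elastic net across different problem instances. Disser and Skutella (2015) encoded NP-hard problems in long paths of optimization algorithms, and Sugishita and Carvalho (2025) proved hardness of bilevel linear programs with one upper-level variable. To our knowledge, none of this work treats class weights or DWD, or gives the minimax cost of tuning when the training and tuning samples come from the same populations.

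The construction borrows three ideas. A rectifier solves a small quadratic program (see Amos and Kolter 2017). Geometrically decreasing energies make a symmetric system act in a feed-forward way (Xie and Seung 2003). Iterated tent maps oscillate exponentially often (Telgarsky 2016).

Section 2 formulates the weight selection problem, and Section 3 gives the construction. Section 4 presents the lower bounds and the matching upper bounds. Section 5 concludes, and all proofs are in the Appendix.

## 2. WEIGHTED DWD AND THE CHOICE OF WEIGHTS

### 2.1 Formulation

The training set has $n=n_++n_-$ points $\mathbf x_i\in\mathbb R^d$ with labels $y_i=\pm1$. For a penalty $C\in(0,\infty)$, the DWD loss is

$$V_C(r)=\begin{cases}1/r,& r>C^{-1/2},\\ 2\sqrt C-Cr,& r\le C^{-1/2}.\end{cases}$$

The hard-margin loss $V_\infty$ equals $1/r$ for $r>0$ and $+\infty$ otherwise. Weighted DWD solves

$$\min_{\|\boldsymbol\omega\|\le1,\ b}\ \frac{t}{n_+}\sum_{y_i=+1}V_C(r_i)+\frac1{n_-}\sum_{y_i=-1}V_C(r_i),\qquad r_i=y_i(\mathbf x_i'\boldsymbol\omega+b).\tag{1}$$

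Here $t>0$ is the ratio of the total class weights, so $t=1$ gives inverse-frequency weighting. The classifier $\phi_t$ predicts $+1$ when $\mathbf x'\boldsymbol\omega+b>0$.

If (1) has several solutions, we fix one with $\boldsymbol\omega$ in the span of the training points. If $C=\infty$ and the data are not separable, $\phi_t$ is constant. Throughout, $C\in(0,\infty]$ and $\mathcal T=[t_0,t_1]$, with $0<t_0<t_1$, are fixed. The interval may be an arbitrarily short neighborhood of $t=1$.

### 2.2 Criteria and Regret

Let the training points of class $\pm1$ be independent draws from $P_\pm$. Let $e_\pm$ be the within-class errors of a fitted classifier under $P_\pm$. Write $\mathcal L$ for any of the three within-group criteria of Qiao et al. (2010):

$$\mathrm{MWGE}=\frac{e_++e_-}2,\qquad \mathrm{MSWGE}=\Big(\frac{e_+^2+e_-^2}2\Big)^{1/2},\qquad \mathrm{MaxWGE}=\max(e_+,e_-).$$

An independent tuning set contains $m_\pm\ge0$ draws from $P_\pm$. A *selector* is any rule, possibly randomized, that uses both samples to return a linear classifier $\hat\phi$ whose normal vector lies in the span of the training points. This includes wDWD with any data-driven weights, penalty, and intercept.

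Let $\mathcal G$ be an equally spaced grid of $G$ points spanning $\mathcal T$, or $\mathcal T$ itself, in which case $G=\infty$. The minimax regret is

$$\mathcal R=\inf_{\hat\phi}\ \sup_{P_+,P_-}E\Big[\Big(\mathcal L(\hat\phi)-\inf_{t\in\mathcal G}\mathcal L(\phi_t)\Big)_+\Big].$$

## 3. CONSTRUCTION OF THE EXAMPLES

### 3.1 Encoding a Program as Data

A *program* with $K$ units has inputs $z_{-1}=p$ and $z_0=q$, and computes

$$z_j=\big(\ell_j(\mathbf z)\big)_+,\qquad \ell_j(\mathbf z)=\sum_{i<j}a_{ji}z_i,\qquad j=1,\dots,K.$$

For $\Pi\subseteq\{1,\dots,K\}$, let $\mathbf z^\Pi(p,q)$ be the result when the units outside $\Pi$ are held at zero. Let the integer $A\ge2$ bound the sum of the absolute coefficients of each $\ell_j$, and of every other linear form in $\mathbf z$ used with the program. For a small rational constant $\kappa$, put

$$\rho=\min(\kappa,A^{-2K-4}),\qquad M=\rho^{-3K-12}.$$

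Let the coordinate vectors $\mathbf v_{-1},\mathbf v_0,\dots,\mathbf v_K$ span a subspace $\mathcal E$ of $\mathbb R^d$. Write $\omega_i=\mathbf v_i'\boldsymbol\omega$, and define rescaled coordinates

$$\zeta_{-1}=p=\omega_{-1},\qquad \zeta_0=q=\omega_0,\qquad \zeta_j=\rho^{-j}\omega_j\quad(j\ge1).$$

For a linear form $\ell$, let $\mathbf u(\ell)\in\mathcal E$ be the vector with $\mathbf u(\ell)'\boldsymbol\omega=\ell(\boldsymbol\zeta)$. Set

$$\mathbf g_j=\mathbf v_j-\rho^j\mathbf u(\ell_j),\qquad\text{so that}\qquad \mathbf g_j'\boldsymbol\omega=\rho^j\{\zeta_j-\ell_j(\boldsymbol\zeta)\}.\tag{2}$$

Note that $\|\mathbf g_j-\mathbf v_j\|_1\le A\rho$.

**Assumption 1.** For a constant $f\in(0,1/4]$, the training set consists of the following points.

(i) *Anchors.* The fractions of class $+1$ at $\mathbf v_{-1}$ and at $2\mathbf v_0$, and the fraction of class $-1$ at $\mathbf 0$, are within a factor $1+\kappa$ of $f$, $f$, and $4f$, respectively.

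(ii) *Gates.* Class $+1$ contains at least one copy of $M\mathbf g_j$ for each $j\in\Pi$.

(iii) *Bulk.* The remaining points, if any, have projections on $\mathcal E$ of norm at most some $B$. One unit vector $\boldsymbol\eta\perp\mathcal E$ satisfies $y_i\boldsymbol\eta'\mathbf x_i\ge M(B+1)$ for all of them.

The anchors make $(p,q)$ rotate with $t$. A gate lies so far out that it acts as the constraint $\zeta_j\ge\ell_j(\boldsymbol\zeta)$. The norm bound in (1) then keeps $\zeta_j$ as close to zero as this constraint allows. Bulk points are fitted outside $\mathcal E$ and barely affect the computation.

### 3.2 Weighted DWD Runs the Program

**Theorem 1.** There are rationals $\kappa\in(0,1/2]$ and $1/2<\theta_0<\theta_1<1$, and a constant $c$, depending only on $\mathcal T$ and $f$, with the following property. Under Assumption 1 the data are separable, and for $C=\infty$ and $t\in\mathcal T$ the solution of (1) is unique. Moreover:

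1. We have $p\ge1/2$ and $-1<b<0$, and every training margin is at least $1/(cn)$.
2. The *position* $h(t)=(q/p-\theta_0)/(\theta_1-\theta_0)$ satisfies $h(t_0)<0$, $h(t_1)>1$, and $|h(t)-h(t')|\le c|t-t'|^{1/2}$.
3. We have $\max_j|\zeta_j-z_j^\Pi(p,q)|\le2\rho$.

By part 3, every form $\ell$ used with the program satisfies

$$|\mathbf u(\ell)'\boldsymbol\omega-\ell(\mathbf z^\Pi)|\le2A\rho\le2^{-2K-2}.\tag{3}$$

Part 1 extends the construction to finite $C$. Multiply all points by a factor larger than $cn/\sqrt C$. This preserves the hard-margin predictions and makes every margin exceed $C^{-1/2}$. The two objectives then agree near the hard-margin solution, which by convexity is the unique solution for penalty $C$. **It therefore suffices to construct each example for $C=\infty$.**

For even $K$, the *basic sample* of a program has one copy of each gate and $K/2$ copies of each positive anchor. Its negative class consists of any positive number of copies of $\mathbf 0$. It satisfies Assumption 1 with $f=1/4$ and $n_+=2K$. For this sample, an idle last unit bounds the computational error at every weight and penalty.

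**Theorem 2.** Take the basic sample of a program with $\ell_K=0$. For every $t>0$ and every penalty in $(0,\infty]$, each solution of (1) has $\omega_K>0$ and

$$\max_j|\zeta_j-z_j(p,q)|\le2\rho\max(|p|,|q|)+\rho^{-K-1}\omega_K.$$

If $t\in\mathcal T$ and the penalty is infinite, then $\omega_K\le\rho^{K+3}$.

### 3.3 The Folding Program

The *folding program* has $k$ units, defined by

$$H_0=\frac{q-\theta_0p}{\theta_1-\theta_0},\qquad \ell_j=2H_{j-1}-p,\qquad H_j=2H_{j-1}-2z_j.$$

We also use the form $\ell_{k+1}=2H_k-p$. For $p>0$, the ratio $H_j/p$ is the $j$th iterate of the tent map $h\mapsto\min(2h,2-2h)$, started at $h=H_0/p$. Hence, for $h\in[0,1]$,

$$|\ell_j|=2^jp\cdot\operatorname{dist}\big(h,\ \text{odd multiples of }2^{-j}\big),\tag{4}$$

and $\ell_j$ changes sign at each zero. Outside $[0,1]$, we have $|\ell_j|\ge p$.

Each $\boldsymbol\sigma\in\{\pm1\}^k$ is thus the sign vector of $(\ell_1,\dots,\ell_k)$ on exactly one open dyadic subinterval of $[0,1]$ of length $2^{-k}$. Let $I_{\boldsymbol\sigma}$ be its closed middle half. Then

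$$\sigma_j\ell_j\ge2^{-k-1}p\ \text{ on }I_{\boldsymbol\sigma},\qquad \ell_{k+1}\text{ equals }p/2\text{ at one end of }I_{\boldsymbol\sigma}\text{ and }-p/2\text{ at the other}.\tag{5}$$

Call $\boldsymbol\sigma$ *available* if $\sigma_j=-1$ for all $j\notin\Pi$. The missing units are then inactive on $I_{\boldsymbol\sigma}$, so $\mathbf z^\Pi=\mathbf z$ there. A gate that is absent from a random sample therefore costs only one bit.

**Corollary 3.** Suppose Assumption 1 holds for the folding program, and let $C=\infty$. For each available $\boldsymbol\sigma$, there is a subinterval of $\mathcal T$ of length at least $c'4^{-k}$ on which

$$\phi_t\big(\pm2^{k+3}\mathbf u(\ell_j)\big)=\pm\sigma_j,\qquad j=1,\dots,k.$$

On this subinterval all training points, and all absent gates, are correctly classified. The constant $c'>0$ depends only on $\mathcal T$ and $f$.

For the basic sample, varying the weight alone therefore shatters $n_+/2$ points.

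## 4. THEORETICAL RESULTS

### 4.1 Oscillation of the Within-Class Errors

Adaptive weighting relies on a larger weight helping the class that receives it. The next result shows how badly this can fail for the true errors under independent sampling.

**Theorem 4.** Let $0<\varepsilon\le1/8$. There are $c,n_0>0$, depending only on $\varepsilon$ and $\mathcal T$, such that the following holds for all $n_\pm\ge n_0$ and all sufficiently large $d$. There are populations

$$P_\pm=(1-\varepsilon)\,\mathrm N_d(\pm\boldsymbol\mu,\tau^2\mathbf I_d)+\varepsilon Q_\pm,$$

with $Q_\pm$ finitely supported, for which, with probability at least 0.9, $\mathcal T$ contains an increasing sequence of at least $2^{cn}$ weights that alternate between

$$\max(e_+,e_-)\le2\varepsilon\qquad\text{and}\qquad\min(e_+,e_-)\ge1-2\varepsilon.$$

Conversely, for any populations and any training set on which (1) has a unique solution for each $t\in\mathcal T$, such a sequence has length at most $2^{O(n)}$.

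In this example the two errors rise and fall together, so the weight does not trade one against the other.

### 4.2 Minimax Regret of Weight Selection

Put

$$k_*=\min(n,\log G),\qquad m=\min(m_+,m_-),\qquad N=\min(n_++m_+,\ n_-+m_-).$$

**Theorem 5.** There are constants $c_0,c_1>0$ depending only on $\mathcal T$, and a universal constant $c_2$, with the following property. Suppose that $\min(n_+,n_-,G)\ge c_0$ and $d\ge c_0n(1+\sqrt{N/k_*})$. Then, for each of the three criteria,

$$c_1\min\Big\{1,\sqrt{k_*/N}\Big\}\ \le\ \mathcal R\ \le\ c_2\min\Big\{1,\sqrt{k_*/m}\Big\}.$$

The upper bound is attained by minimizing the criterion on the tuning set.

If $m_\pm\ge n_\pm$, the bounds match for every grid size. The usual factor $\sqrt{\log G}$ for choosing among $G$ unrelated classifiers is then unavoidable until $\log G$ reaches order $n$. For the whole interval, the inequality $N\le n+m$ gives matching bounds at all tuning sizes.

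**Corollary 6.** Let $\mathcal G=\mathcal T$, $n_\pm\ge c_0$, and $d\ge2c_0(n+m)$. Then, up to constants depending only on $\mathcal T$,

$$\mathcal R\asymp\min\{1,\sqrt{n/m}\}.$$

Under these conditions, the worst-case regret tends to zero exactly when the *smaller* tuning class is much larger than the *entire* training set. A tuning set as large as the training set leaves a constant regret. The case $m_+=m_-=0$ shows the same for cross-validation.

### 4.3 Iterative Weighting and Computational Hardness

An *error-driven scheme* knows the training set, tries weights in $\mathcal T$ one after another, and observes the within-class training and tuning errors of each fit. It then outputs a weight in $\mathcal T$. Its update rule is arbitrary and may be randomized. This covers awDWD and its iterated versions, as long as their weights stay in $\mathcal T$.

**Theorem 7.** For every even $k\ge2$, there are a separable training set with $n_+=2k$, for any $n_-\ge1$, and a family of tuning sets with the following properties.

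1. For each tuning set, some $t\in\mathcal T$ gives zero training and tuning error.
2. For each error-driven scheme with at most $Q$ trials, there is a tuning set on which its output misclassifies every tuning point with probability at least $1-(Q+1)2^{1-k}$.

Full access to the tuning points does not give an efficient method either, unless P = NP.

**Theorem 8.** Given a separable training set and a tuning set, both with rational coordinates written in binary, it is NP-hard to distinguish between the following cases.

1. With penalty $C$, some $t\in\mathcal T$ gives zero training and tuning error.
2. For every $t>0$, every penalty in $(0,\infty]$, and every replacement of the fitted intercept, all tuning points of at least one class are misclassified.

In the second case the tuning MWGE is at least $1/2$ and the tuning MaxWGE is 1. It is thus NP-hard to decide whether reweighting can be perfect on the tuning set or cannot beat a constant rule.

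## 5. CONCLUSION

Without assumptions on the populations, choosing the one weight ratio of wDWD in high dimensions has the statistical cost of fitting $n$ parameters. The errors can oscillate $2^{\Theta(n)}$ times, error-driven schemes can need exponentially many steps, and minimizing the tuning error is NP-hard. A guarantee that adaptive weighting approaches the best weight therefore needs a population model, a coarse grid of competing weights, or a very large tuning set.

The examples are not claimed to be typical. Their points lie on widely separated scales, and the hardness result needs numbers with polynomially many digits. They fall outside the geometric representation and do not contradict the asymptotic results of Qiao et al. (2010). The comparison in $\mathcal R$ uses a penalty fixed in advance, rather than one rescaled by the data. It remains open which conditions weaker than the geometric representation restore the $m^{-1/2}$ rate.

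## APPENDIX

**Lemma A.1.** Let $J=\sum_iw_iV_\infty(r_i)$, with $w_i>0$, for separable data containing both classes. Then $J$ has a unique minimizer $(\boldsymbol\omega,b)$ subject to $\|\boldsymbol\omega\|\le1$. With $\lambda=\min J$ and $\alpha_i=w_i/r_i^2$,

$$\|\boldsymbol\omega\|=1,\qquad \sum_i\alpha_iy_i=0,\qquad \lambda\boldsymbol\omega=\sum_i\alpha_iy_i\mathbf x_i.\tag{A.1}$$

Moreover, whenever $\|\tilde{\boldsymbol\omega}\|\le1$,

$$J(\tilde{\boldsymbol\omega},\tilde b)\ge\lambda\big(1+\tfrac12\|\tilde{\boldsymbol\omega}-\boldsymbol\omega\|^2\big).\tag{A.2}$$

*Proof.* Sublevel sets are compact, so a minimizer exists. The Karush–Kuhn–Tucker (KKT) conditions give the last two equations in (A.1) for some multiplier $\lambda\ge0$. Together they imply $\lambda\|\boldsymbol\omega\|^2=\sum_i\alpha_ir_i=\min J>0$. Hence the constraint is active and $\lambda=\min J$.

The gradient of $J$ at the minimizer is $(-\lambda\boldsymbol\omega,0)$. Convexity gives $J(\tilde{\boldsymbol\omega},\tilde b)\ge\lambda(2-\boldsymbol\omega'\tilde{\boldsymbol\omega})$, which implies (A.2) and the uniqueness of $\boldsymbol\omega$. Finally, $J$ is strictly convex in $b$. ∎

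**Lemma A.2.** Let $\beta_j\ge0$, with $\beta_j=0$ for $j\notin\Pi$. Suppose that

$$\Big|\mathbf v_j'\Big(\boldsymbol\omega-\sum_l\beta_l\mathbf g_l\Big)\Big|\le\delta\quad(1\le j\le K),\qquad |\min(\beta_j,\mathbf g_j'\boldsymbol\omega)|\le\delta\quad(j\in\Pi).$$

Then, with $\bar r=\max(|p|,|q|)$,

$$\max_j|\zeta_j-z_j^\Pi(p,q)|\le\rho\bar r+\rho^{-K-1}\delta.$$

*Proof.* Put $\tilde\beta_j=\rho^{-j}\beta_j$, $\delta'=\rho^{-K}\delta$, $\Gamma=\max_j\tilde\beta_j$, and $Z=\max_{j\ge1}|\zeta_j|$. The first hypothesis gives

$$|\zeta_j-\tilde\beta_j|\le\sum_{l>j}|a_{lj}|\rho^{2(l-j)}\tilde\beta_l+\delta'\le2A\rho^2\Gamma+\delta'.$$

Thus $\Gamma\le2(Z+\delta')$, and $|\zeta_j-\tilde\beta_j|\le4A\rho^2Z+2\delta'$.

For $j\in\Pi$, the second hypothesis and (2) give $|\min\{\tilde\beta_j,\zeta_j-\ell_j(\boldsymbol\zeta)\}|\le\delta'$. Since $\min(a,a-a')=a-(a')_+$,

$$|\zeta_j-(\ell_j(\boldsymbol\zeta))_+|\le\Delta:=4A\rho^2Z+3\delta'.$$

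For $j\notin\Pi$, we have $|\zeta_j|\le\Delta$. Induction on $j$ now yields

$$|\zeta_j-z_j^\Pi|\le(1+A+\dots+A^{j-1})\Delta\le A^K\Delta,\qquad |z_j^\Pi|\le A^K\bar r.$$

So $Z\le A^K(\bar r+\Delta)$. Substituting this in the definition of $\Delta$ gives $\Delta\le8A^{K+1}\rho^2\bar r+6\delta'$. The lemma follows because $8A^{2K+1}\rho\le1$ and $6A^K\rho\le1$. ∎

### Proof of Theorem 1

Constants depend only on $\mathcal T$ and $f$. Let $J_t$ be the objective in (1) with $C=\infty$.

*Step 1: the anchors alone.* Consider

$$J_t^\circ=\frac{tf}{r_1}+\frac{tf}{r_2}+\frac{4f}{r_0},\qquad r_1=p+b,\quad r_2=2q+b,\quad r_0=-b,$$

on the region where these margins are positive. The function

$$s\mapsto\frac{(1-4s^3)^2(1+s^{-2})}{(4s^2-1)^2}$$

decreases strictly from $\infty$ to 0 on $(1/2,4^{-1/3})$. Let $s=s(t)$ be the point where it equals $4/t$. Define $(\boldsymbol\omega^\circ,b^\circ)$ by

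$$p=(1+4s^4)^{-1/2},\qquad q=2s^2p,\qquad b=-p\,\frac{1-4s^3}{1-s},$$

with all other coordinates zero. Then $r_2=p(4s^2-1)/(1-s)>0$ and $r_1=sr_2$. It follows that $(\alpha_1,2\alpha_2)$ is proportional to $(p,q)$. The choice of $s$ gives $\alpha_0=\alpha_1+\alpha_2$.

These are the KKT conditions, so this point minimizes $J_t^\circ$. It has $p>3/4$ and $|b^\circ|<1$. Its slope $q/p=2s(t)^2$ lies in $(1/2,1)$ and increases strictly with $t$. Fix rationals $\theta_0<\theta_1$ strictly between the slopes at $t_0$ and $t_1$.

*Step 2: the full sample.* Consider the feasible point

$$\nu^{-1}\Big(\boldsymbol\omega^\circ+\sqrt\rho\,\Big(\boldsymbol\eta+\sum_{j=1}^K\mathbf v_j\Big),\ b^\circ\Big),\qquad \nu=\sqrt{1+(K+1)\rho}\le1+\sqrt\rho.$$

Omit $\boldsymbol\eta$ if there is no bulk. The anchor margins are those of Step 1 divided by $\nu$. Gate margins are at least $\{M(\sqrt\rho-A\rho)-1\}/\nu$, and bulk margins are at least $(B+1)(M\sqrt\rho-2)/\nu$. Both are at least $M\sqrt\rho/8$. Hence the data are separable, and

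$$\min J_t\le\nu(1+\kappa)\min J_t^\circ+\frac{8(t_1+1)}{M\sqrt\rho}\le\{1+O(\sqrt\kappa)\}\min J_t^\circ,$$

where we used $\min J_t^\circ\ge4f$.

Also $J_t^\circ\le(1+\kappa)J_t$ everywhere. Applying (A.2) to $J_t^\circ$ at the minimizer of $J_t$ gives $\|\boldsymbol\omega-\boldsymbol\omega^\circ\|=O(\kappa^{1/4})$. For small $\kappa$, this proves $p\ge1/2$, $h(t_0)<0$, and $h(t_1)>1$.

The anchors are correctly classified, so $-1<b<0$. Each point has weight $w_i\ge\min(t_0,1)/n$, and $w_i/r_i\le\min J_t=O(1)$. This proves part 1.

For $t<t'$, we have $J_t\le J_{t'}\le(t'/t)J_t$. By (A.2),

$$\|\boldsymbol\omega(t')-\boldsymbol\omega(t)\|^2\le2(t'-t)/t_0.$$

Since $p\ge1/2$, part 2 follows.

*Step 3: the units.* Taking the inner product of the last equation in (A.1) with $\boldsymbol\eta$ gives

$$\sum_{\rm bulk}\alpha_i\le\frac{\lambda}{M(B+1)}.$$

The bulk therefore contributes a vector of norm at most $1/M$ to the projection of $\boldsymbol\omega$ on $\mathcal E$. Let $\beta_j$ be $M/\lambda$ times the sum of the $\alpha_i$ over the copies of gate $j$. The first hypothesis of Lemma A.2 then holds for any $\delta\ge1/M$.

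For $j\in\Pi$, the gate has margin $r=M\mathbf g_j'\boldsymbol\omega+b>0$, so $\mathbf g_j'\boldsymbol\omega>0$. Since $\lambda\ge4f/(1+\kappa)\ge2f$ and $\alpha_ir_i^2=w_i$, we have $\beta_j(r/M)^2\le t_1/(2fM)$. For small $\kappa$, it follows that

$$0\le\min(\beta_j,\mathbf g_j'\boldsymbol\omega)\le\Big(\frac{t_1}{2fM}\Big)^{1/3}+\frac1M\le\rho^{K+3}.\tag{A.3}$$

Lemma A.2 with $\delta=\rho^{K+3}$ proves part 3. ∎

### Proof of Theorem 2

The negative class lies at the origin. For any weight and penalty, the KKT conditions therefore give

$$\lambda\boldsymbol\omega=\sum_{y_i=+1}\alpha_i\mathbf x_i,\qquad\lambda\ge0.$$

Here $\alpha_i$ is $t/n_+$ times the absolute derivative of the loss at $r_i$. It is a positive, nonincreasing function of the score $\mathbf x_i'\boldsymbol\omega$.

Only the last gate, $M\mathbf v_K$, has a nonzero $K$th coordinate. Hence $\lambda>0$. Writing $\beta_j=M\alpha_j/\lambda$ for gate $j$, we get $\omega_K=\beta_K>0$. The first hypothesis of Lemma A.2 holds for every $\delta\ge0$.

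If $\mathbf g_j'\boldsymbol\omega\ge\omega_K$, then monotonicity gives $\beta_j\le\beta_K=\omega_K$. Thus $\min(\beta_j,\mathbf g_j'\boldsymbol\omega)\le\omega_K$ for every $j$.

For a lower bound, let $j$ minimize $\mathbf g_j'\boldsymbol\omega$, and suppose that $M\mathbf g_j'\boldsymbol\omega<-2\bar r$. Anchors have scores at least $-2\bar r$, so gate $j$ has the largest $\alpha$ in the positive class. We have $\|\mathbf g_j\|\ge1$, and $|\mathbf g_j'\mathbf x_i|\le3A\rho M$ for each other positive point. Therefore

$$\lambda\,\mathbf g_j'\boldsymbol\omega\ge\alpha_jM(1-6KA\rho)>0,$$

a contradiction.

Lemma A.2 now applies with $\delta=\omega_K+2\bar r/M$ and gives the stated bound. The last assertion is (A.3) with $j=K$. ∎

### Proof of Corollary 3

By part 2 of Theorem 1, $h(t)$ reaches the midpoint of $I_{\boldsymbol\sigma}$. It stays in $I_{\boldsymbol\sigma}$ on a subinterval of $\mathcal T$ of length at least $c'4^{-k}$. There, (3) and (5) give

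$$\sigma_j\mathbf u(\ell_j)'\boldsymbol\omega\ge2^{-k-2}-2^{-2k-2}\ge2^{-k-3}.$$

Since $|b|<1$, the stated labels follow.

If gate $j$ is absent, then $\sigma_j=-1$ and $|\zeta_j|\le2\rho$. By (2),

$$M\mathbf g_j'\boldsymbol\omega\ge M\rho^k(2^{-k-3}-2\rho)\ge1,$$

so that gate is labeled $+1$. Training points have positive margins. ∎

### Proof of Theorem 4

*Lower bound.* Interchanging the classes replaces $t$ by $1/t$, so assume $n_+\ge n_-$. Use the folding program with $k=\lfloor\varepsilon n_+/20\rfloor$ and $f=\varepsilon/4$.

Let $Q_-$ be the point mass at $\mathbf 0$. Let $Q_+$ put mass $1/4$ on each positive anchor and $1/(2k)$ on each gate. Take $\tau=1$ and $\boldsymbol\mu=R\,\mathbf u(\ell_{k+1})$, where $R>0$ satisfies $\Phi(1-R/8)\le\varepsilon$ and $\Phi$ is the standard normal distribution function.

For large $n_0$, Assumption 1(i) holds with probability at least 0.98. Each gate is absent with probability at most $e^{-10}$. By Markov's inequality, $|\Pi|\ge k/2$ with probability at least 0.99.

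The Gaussian points form the bulk. Choose $B$, independent of $d$, to bound their projections on $\mathcal E$ with probability at least 0.99. Their components $\mathbf x_i^\perp$ orthogonal to $\mathcal E$ satisfy

$$(\mathbf x_i^\perp)'\mathbf x_l^\perp/d\to\mathbb 1\{i=l\}\quad\text{in probability as }d\to\infty.$$

Take $\boldsymbol\eta$ proportional to $\sum_iy_i\mathbf x_i^\perp$. Then $\min_iy_i\boldsymbol\eta'\mathbf x_i\to\infty$ in probability, where $i$ ranges over the bulk. For large $d$, Assumption 1 and $|\Pi|\ge k/2$ thus hold together with probability at least 0.9.

On this event, let $\boldsymbol\sigma$ be available. By (3) and (5), $\boldsymbol\mu'\boldsymbol\omega\ge R/8$ when $h(t)$ is at one end of $I_{\boldsymbol\sigma}$, and $\boldsymbol\mu'\boldsymbol\omega\le-R/8$ at the other. A new Gaussian point has score distributed as $\mathrm N(\pm\boldsymbol\mu'\boldsymbol\omega+b,1)$. So both errors are at most $2\varepsilon$ in the first case. Both are at least $(1-\varepsilon)^2\ge1-2\varepsilon$ in the second.

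There are $2^{|\Pi|}$ disjoint available intervals. By continuity, the first times at which $h$ reaches their endpoints occur in the order of those endpoints. These times contain an alternating subsequence of length at least $2^{k/2}$.

*Upper bound.* We use the theorem of Milnor (1964): a set in $\mathbb R^a$ defined by polynomial equations of degree at most $D$ has at most $D(2D-1)^{a-1}$ connected components.

A unique solution has $\boldsymbol\omega$ in the span of the data, so at most $n$ coordinates describe it. With slack variables $\xi_i$, the KKT conditions consist of the equations

$$r_i=y_i(\mathbf x_i'\boldsymbol\omega+b)+\xi_i,\qquad \alpha_ir_i^2=w_i,\qquad \xi_i(Cw_i-\alpha_i)=0,$$

$$\sum_i\alpha_iy_i=0,\qquad \lambda\boldsymbol\omega=\sum_i\alpha_iy_i\mathbf x_i,\qquad \lambda(1-\|\boldsymbol\omega\|^2)=0,$$

and the inequalities $r_i>0$, $\xi_i\ge0$, $\alpha_i\le Cw_i$, $\lambda\ge0$, and $\|\boldsymbol\omega\|^2\le1$. For $C=\infty$, set $\xi_i=0$ and drop the conditions involving $C$.

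Fix $\mathbf x$, and add the conditions $t\in\mathcal T$ and $\mathbf x'\boldsymbol\omega+b>0$. Replace each inequality $F\ge0$ by $F=s^2$, and each $F>0$ by $Fs^2=1$, using a new variable $s$ each time. The resulting equations have degree at most 3 in $O(n)$ variables.

Projection onto $t$ cannot increase the number of components. Hence the label of $\mathbf x$ changes at most $2^{O(n)}$ times, uniformly in $\mathbf x$. Each step of an alternating sequence changes the labels on a set of $P_+$-probability at least $1-4\varepsilon\ge1/2$. Integrating over $\mathbf x$ completes the proof. ∎

### Proof of Theorem 5

*Upper bound.* Given the training set, the classifiers $\{\phi_t:t\in\mathcal G\}$ have Vapnik–Chervonenkis dimension at most $v=\min(n+1,\log_2G)$. For such a class, the expected uniform deviation between empirical and true error, based on at least $m$ independent observations, is $O(\sqrt{v/m})$ (Devroye and Lugosi 2001, chaps. 3 and 4). Apply this to each tuning class. Each criterion is 1-Lipschitz in the maximum norm of $(e_+,e_-)$, which gives the bound.

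*Lower bound.* We combine Corollary 3 with the usual hypercube argument (Devroye, Györfi, and Lugosi 1996, chap. 14). Assume $n_+\ge n_-$. Interchanging the classes preserves the only property of the grid that we use, namely that its gaps are $O(1/G)$.

*Step 1: the populations.* Use the folding program with $f=1/8$, and put

$$k=\Big\lfloor\min\Big(\frac{n_+}{40},\frac{\log G}4\Big)\Big\rfloor,\qquad \gamma=\min\Big(\kappa,\frac1{64}\sqrt{\frac kN}\Big),\qquad \vartheta=1-\frac\gamma2,\qquad D=\Big\lceil\frac{64n}{k\gamma}\Big\rceil.$$

Let $y_*$ label a class with $N$ observations in the two samples together. Give that class bulk probability $1/2$, and give the other class bulk probability $\vartheta/2$. The remaining mass of each class follows the law $Q_\pm$ defined in the proof of Theorem 4.

Draw $\boldsymbol\sigma$ uniformly from $\{\pm1\}^k$. A bulk point has a type $(j,s)\in\{1,\dots,k\}\times\{\pm1\}$. Its type probabilities are $(1+\gamma\sigma_js)/(2k)$ in class $y_*$, and $1/(2k)$ in the other class. A point of class $y$ and type $(j,s)$ equals

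$$s\,\mathbf a_j+yS\mathbf w,\qquad \mathbf a_j=2^{k+3}\mathbf u(\ell_j).$$

Here $\mathbf w$ is uniform among $D$ coordinate vectors orthogonal to $\mathcal E$ and reserved for $(y,j,s)$. Take $B=\max_j\|\mathbf a_j\|$ and $S=\sqrt n\,M(B+1)$. The construction uses $k+2+4kD=O(n/\gamma)$ dimensions, which the hypothesis on $d$ provides.

Assumption 1(iii) holds with $\boldsymbol\eta$ equal to the normalized sum of the distinct vectors $\mathbf w$ in the training set. For large $c_0$, with probability at least $1/2$, Assumption 1(i) holds and at most $k/64$ gates are absent. This follows from $\gamma\le\kappa$, the law of large numbers, and the bound $e^{-10}$ on the probability that a given gate is absent.

Condition on which observations are bulk points and on the values of all the others, and suppose that this favorable event occurs. The conditioning is independent of $\boldsymbol\sigma$. Expectations below are conditional and include the average over $\boldsymbol\sigma$.

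*Step 2: any selector.* A bulk point whose $\mathbf w$ is absent from the training set receives the same label as $s\mathbf a_j$. Define

$$\chi_{js}=\mathbb 1\{\hat\phi(s\mathbf a_j)=y_*\},\qquad U=\frac1k\sum_j\sigma_j(\chi_{j,+}-\chi_{j,-}).$$

If all bulk points were labeled in this way, the two bulk error rates would sum to $1-\gamma U/2$. The bulk points seen in training change this sum by at most $n/(kD)$. Writing $e_*$ and $e_\circ$ for the errors in class $y_*$ and in the other class, we obtain

$$e_*+e_\circ/\vartheta\ge\frac12-\frac{\gamma U}4-\frac{\gamma}{128}.$$

Changing $\sigma_j$ affects the laws of at most $N$ observations. For each, the Kullback–Leibler divergence is at most the chi-squared divergence, which equals $4\gamma^2/\{k(1-\gamma^2)\}\le6\gamma^2/k$. Pinsker's inequality gives

$$EU\le\sqrt{3N\gamma^2/k}\le1/32.$$

Hence $E(e_*+e_\circ/\vartheta)\ge1/2-\gamma/64$. It follows that

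$$E\,\mathrm{MSWGE}\ge E\,\mathrm{MWGE}\ge\frac\vartheta2\Big(\frac12-\frac\gamma{64}\Big)\ge\frac14-\frac{34\gamma}{256},\tag{A.4}$$

$$E\,\mathrm{MaxWGE}\ge\frac{\vartheta}{1+\vartheta}\Big(\frac12-\frac\gamma{64}\Big)\ge\frac\vartheta4\Big(1+\frac{7\gamma}{32}\Big).\tag{A.5}$$

*Step 3: a good weight.* Apply Corollary 3 to the sign vector that equals $y_*\sigma_j$ on $\Pi$ and $-1$ elsewhere. Since $4^k\le\sqrt G$, the resulting interval meets $\mathcal G$ when $c_0$ is large.

At such a weight, all anchors, all gates, and all bulk points seen in training are correctly classified. Also $\chi_{j,+}+\chi_{j,-}=1$ for every $j$, and $U\ge31/32$. Therefore

$$e_*\le\frac14\Big(1-\frac{31\gamma}{32}\Big),\qquad e_\circ\le\frac\vartheta4.$$

The larger of these bounds is $\vartheta/4$. Their mean is $1/4-47\gamma/256\ge1/8$, and half their difference is at most $\gamma/16$. Their root mean square is thus at most

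$$\frac14-\frac{47\gamma}{256}+\frac{\gamma^2}{64}\le\frac14-\frac{45\gamma}{256}.$$

Comparison with (A.4) and (A.5) gives a conditional expected regret of at least $\gamma/32$ for each criterion. Hence some $\boldsymbol\sigma$ gives unconditional regret at least $\gamma/64$. Since $k\asymp k_*$, the lower bound follows. ∎

### Proof of Theorem 7

Use the basic sample of the folding program. For each $\boldsymbol\sigma$, define

$$\Psi_{\boldsymbol\sigma}=2^{-k-2}p-\sum_{j=1}^k(-\sigma_j\ell_j)_+.$$

This is a linear form in $\mathbf z$, because $(\ell_j)_+=z_j$ and $(-\ell_j)_+=z_j-\ell_j$. Choose one $A$ for all $\boldsymbol\sigma$. The tuning set indexed by $\boldsymbol\sigma$ consists of the two points $\pm2^{k+4}\mathbf u(\Psi_{\boldsymbol\sigma})$, with labels $\pm1$.

When $h(t)\in I_{\boldsymbol\sigma}$, we have $\Psi_{\boldsymbol\sigma}\ge2^{-k-3}$. The error in (3) is at most $2^{-k-4}$, so both tuning points are correctly classified. This proves part 1.

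Now fix any $t\in\mathcal T$. By (4) and the remark following it, at most one $j\le k$ has $|\ell_j|<2^{-k}p$. For all but at most two vectors $\boldsymbol\sigma$, some $j$ therefore satisfies $-\sigma_j\ell_j\ge2^{-k}p$. For these vectors $\Psi_{\boldsymbol\sigma}\le-2^{-k-3}$, and both tuning points are misclassified. The training errors are always zero.

Fix the random choices of the scheme. Run it with every trial reporting zero training error and both tuning points wrong. Its trials and its output have at most $2(Q+1)$ exceptional vectors $\boldsymbol\sigma$ in total. For every other $\boldsymbol\sigma$ the reports are accurate, and the output misclassifies both points. Averaging over a uniform $\boldsymbol\sigma$ and over the random choices proves part 2. ∎

### Proof of Theorem 8

We reduce from satisfiability of a Boolean circuit with $k$ inputs, binary AND and OR operations, and negations.

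Start with the folding program, and represent input $j$ by the real number $\ell_j$. Represent NOT by a change of sign, and represent OR and AND by

$$\max(a,a')=a+(a'-a)_+,\qquad \min(a,a')=a-(a-a')_+.$$

Each binary operation needs one new unit. The output is a linear form $F(\mathbf z)$.

Declare input $j$ true when $\ell_j>0$. By induction through the circuit, a positive value represents true and a negative value represents false. Also, $|F|$ equals $|\ell_j|$ for some $j\le k$.

Add the units $(-p)_+$ and $(-q)_+$, so that

$$\Psi=F-2^{-k-3}(|p|+|q|)$$

is a linear form. Add one or two units with zero input, so that $K$ is even, $K\ge k+3$, and $\ell_K=0$. The training set is the basic sample. The tuning set consists of $\pm2^{k+4}\mathbf u$, with labels $\pm1$, where

$$\mathbf u=\mathbf u(\Psi)-\rho^{-K-2}\mathbf v_K.$$

We may take $A=O(2^k+K)$. All coordinates are then rationals of polynomial length, computable in polynomial time. This remains true after rescaling for a finite $C$.

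*Satisfiable circuits.* Let $\boldsymbol\sigma$ be a satisfying assignment, and choose $t\in\mathcal T$ with $h(t)\in I_{\boldsymbol\sigma}$. Then $0<q<p$ and $F\ge2^{-k-1}p$, so $\Psi\ge2^{-k-3}$. By (3) and Theorem 2,

$$\mathbf u'\boldsymbol\omega\ge2^{-k-3}-2A\rho-\rho\ge2^{-k-4}.$$

Since $|b|<1$, both tuning points are correctly classified, as are all training points.

*Unsatisfiable circuits.* Now $F(\mathbf z(p,q))\le0$ for all real $p$ and $q$. For any weight and any penalty, Theorem 2 gives

$$\mathbf u'\boldsymbol\omega\le-(2^{-k-3}-2A\rho)\,\bar r-(1-A\rho)\rho^{-K-2}\omega_K<0.$$

The positive tuning point thus scores below the negative one, and no intercept classifies both correctly. Rescaling the data only reparametrizes the penalty, so it preserves this conclusion. ∎
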